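# Identifiability of errors-in-variables block-oriented and smooth fading-memory systems with unknown Gaussian input

Claude

*Autonomous unpublished manuscript*

**Keywords:** Errors-in-variables; Identifiability; Wiener–Hammerstein systems; Fading memory; Colored noise; Strong consistency

**Abstract.** This paper considers a discrete-time SISO nonlinear system whose input and output are both observed in additive noise. The noise-free input is zero-mean stationary Gaussian with an unknown positive analytic spectrum. The noises are stationary, independent of each other and of the input, and otherwise arbitrary. Linear systems are in general not identifiable in this setting. We prove that if the system is not affine, then the observations determine the input spectrum and, up to an additive constant, the system, within the union of two nonparametric classes. The first consists of block-oriented systems with rational filters and a multivariable Borel nonlinearity of polynomial growth. The second consists of globally Lipschitz $C^1$ systems with exponentially fading memory. In the second class the true system must have an injective linearization along some input, which is automatic for analytic contracting state-space systems. A strongly consistent estimate is given for compact model sets and ergodic noises. An example shows that the result does not extend to all causal nonlinear systems.

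## 1. Introduction

In an errors-in-variables (EIV) problem both the input and the output of a system are measured with noise. The first question is whether the data determine the system at all. For linear systems with Gaussian input they generally do not, because input power can be exchanged for noise power (Reiersøl, 1950; Anderson & Deistler, 1984). Much of the linear theory therefore concerns prior knowledge that restores uniqueness (Agüero & Goodwin, 2008; Söderström, 2007).

Work on nonlinear dynamic EIV systems also relies on prior knowledge. Polynomial models are treated by Jun and Bernstein (2007) and, with white Gaussian noises, by Hunyadi and Vajk (2009). Mu and Chen (2013) give strongly consistent recursive estimates for Wiener systems. To recover the nonlinearity they require a white Gaussian input of known variance and a Gaussian ARMA input noise, and they propose Wiener–Hammerstein systems for further study. This leaves open whether such knowledge is needed by the problem or only by the method, and whether the answer depends on the structure of the system.

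The closest results concern static regression. For one regressor, Schennach and Hu (2013) prove under regularity conditions that no side information is needed outside a parametric family containing the linear Gaussian model. Gassiat, Le Corff, and Lehéricy (2022) treat any finite dimension under a dependence condition, but require tails lighter than Gaussian. Neither result covers a dynamic system with Gaussian input. There, two candidate input spectra can cross, so that each model assigns more noise than the other in some frequency band. This is the main difficulty below.

We consider the system

$$y_k^0=F_k(u^0),\qquad u_k=u_k^0+\eta_k,\qquad y_k=y_k^0+\varepsilon_k,\qquad k\in\mathbb Z, \tag{1}$$

where $F$ is time-invariant and $u^0$ is Gaussian with positive analytic spectrum $S$. Only $\{u_k,y_k\}$ is observed. The system, the spectrum and the laws of the two independent stationary noises are all unknown.

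The main result, Theorem 2, is that *nonlinearity alone determines $S$, and $F$ up to a constant*, within two large classes. One contains Wiener, Hammerstein and parallel Wiener–Hammerstein systems with stable rational blocks and Borel nonlinearities of polynomial growth. The other contains smooth Lipschitz systems with exponentially fading memory, including systems with internal feedback; here the true system must satisfy a rank condition. Some restriction on the system is necessary: we construct a causal nonlinear system with three states that is not identifiable.

Section 2 states the assumptions and defines an estimate. Section 3 contains auxiliary lemmas. Block-oriented systems are treated in Section 4, and smooth systems and strong consistency in Section 5. Section 6 gives the counterexample, and Section 7 concludes.

## 2. Assumptions and estimation algorithm

### 2.1. Assumptions

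Let $\mathcal H$ be the Hilbert space of real sequences with $\|x\|^2\triangleq\sum_{j\in\mathbb Z}x_j^2/(1+j^2)<\infty$. It contains almost every path of a stationary process of finite variance. We write $a\cdot b=\sum a_jb_j$ and $|a|^2=a\cdot a$. The finitely supported sequences are denoted by $c_{00}$, the unit impulse at $k$ by $\delta_k$, and the backward shift by $z$.

Let $\mathcal A$ be the set of real, even, $2\pi$-periodic, real-analytic functions, and $\mathcal A_+$ the set of strictly positive ones. Each $A\in\mathcal A$ is identified with convolution by its exponentially decaying Fourier coefficients. Put $A[a,b]\triangleq a\cdot Ab$ and $A[a]\triangleq A[a,a]$. The notation $\xi\sim\mathcal N(0,A)$ means that $\xi$ is a zero-mean Gaussian sequence with covariance operator $A$.

A *system* is a Borel map $F:\mathcal H\to\mathbb R^{\mathbb Z}$ commuting with $z$. We use two classes.

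**Class $\mathcal B$ (block-oriented systems).** The map $u^0\mapsto y^0$ is given in steady state by

$$C_1(z)v_k=u_k^0,\qquad C_2(z)y_k^0=h(v_{k-m},\dots,v_k), \tag{2}$$

where the polynomials $C_1,C_2$ have no zeros in $|z|\le1$, and $h$ is Borel with at most polynomial growth. The orders and $m$ are arbitrary.

**Class $\mathcal S$ (smooth fading-memory systems).** The function $F_0$ is continuously Fréchet differentiable on $\mathcal H$, and for some $M>0$ and $0<\rho<1$,

$$|\partial F_0(x)/\partial x_j|\le M\rho^{|j|}\qquad\forall x\in\mathcal H,\ j\in\mathbb Z. \tag{3}$$

A *model* is a pair $(S,F)$ with $S\in\mathcal A_+$ and $F\in\mathcal B\cup\mathcal S$. The assumptions on the true model are as follows.

**H1** $u^0\sim\mathcal N(0,S)$ with unknown $S\in\mathcal A_+$.

**H2** The noises $\eta$ and $\varepsilon$ are stationary, and $u^0,\eta,\varepsilon$ are mutually independent.

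**H3** The system is not affine: there are no $a\in\mathbb R$ and $b\in\ell^2$ with $F_0(u^0)=a+b\cdot u^0$ a.s. Moreover, either $F\in\mathcal B$, or $F\in\mathcal S$ and the Jacobian $(\partial F_k/\partial x_j)_{k,j}$ is injective on $\ell^2$ at some $x^*\in\mathcal H$.

Assumption H1 allows every Gaussian ARMA input with positive spectrum. Assumption H2 requires no moments, densities or parametric form. By taking common denominators and absorbing numerators into $h$, one sees that $\mathcal B$ contains the parallel Wiener–Hammerstein systems mentioned above. It also contains the structure used by Boyd and Chua (1985) to approximate fading-memory operators, namely a filter bank followed by a polynomial.

**Remark 1.** The class $\mathcal S$ contains the steady-state map of

$$\chi_{k+1}=a(\chi_k,u_k^0),\qquad y_k^0=c(\chi_k,u_k^0), \tag{4}$$

whenever $a,c$ are $C^1$ with bounded derivatives and $\sup\|\partial a/\partial\chi\|<1$ in some operator norm.

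The rank condition in H3 holds if the linearization at some constant input is nonzero, because its frequency response then has finitely many zeros. It also holds for every nonconstant system (4) with real-analytic $a,c$. Indeed, let $d$ be the least delay with $\partial F_0/\partial x_{-d}\not\equiv0$. For large $n$ this derivative is a nonzero analytic function on the $n$-periodic inputs, so all its shifts are nonzero at some $n$-periodic $x^*$. After the delay is removed, the linearization along $x^*$ has an $n\times n$ lifted transfer matrix that is analytic near $|z|\le1$ and triangular and invertible at $z=0$. It is therefore invertible almost everywhere on the unit circle.

**Remark 2.** Affine systems must be excluded, as is classical. Let $F\in\mathcal S$ be linear with transfer function $b$, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. For $\kappa<1$ close to 1, the model $(\kappa S,F/\kappa)$ produces the same observation law. It suffices to add an independent $\mathcal N(0,(1-\kappa)S)$ sequence to $\eta$ and to give $\varepsilon$ the spectrum $\sigma^2-(\kappa^{-1}-1)|b|^2S$.

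### 2.2. Estimation of $S$ and $F$

Let $\mu=(S',F')$ consist of a spectrum $S'\in\mathcal A_+$ and any system $F'$. With $u'\sim\mathcal N(0,S')$ and $t,\lambda\in c_{00}$, define

$$\Psi(t,\lambda)\triangleq Ee^{it\cdot u+i\lambda\cdot y},\qquad \Phi_\mu(t,\lambda)\triangleq Ee^{it\cdot u'+i\lambda\cdot F'(u')}.$$

We say that $\mu$ *fits the data* if

$$\Psi(t,\lambda)\Phi_\mu(t,0)\Phi_\mu(0,\lambda)-\Phi_\mu(t,\lambda)\Psi(t,0)\Psi(0,\lambda)=0\qquad\forall t,\lambda\in c_{00}. \tag{5}$$

Every pair that generates the law of $(u,y)$ with some noises satisfying H2 fits the data, since the noise factors in (5) are common to both terms. Identifiability thus follows from uniqueness of the solution of (5).

For estimation only, we add the following assumption.

**H4** The process $(\eta,\varepsilon)$ is ergodic. A compact metric space $\mathcal M$ of models is given, on which each map $\mu\mapsto\Phi_\mu(t,\lambda)$ is continuous. Exactly one $\mu^*\in\mathcal M$ has spectrum $S$ and a system that agrees with $F$ a.s. up to an additive constant.

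Let $(t_l,\lambda_l)$, $l\ge1$, enumerate the pairs of rational sequences in $c_{00}$ supported on $j\le0$. Replace observations before time 1 by zero, set $\Psi_0=0$, and define

$$\Psi_k(t,\lambda)=\Psi_{k-1}(t,\lambda)-\frac1k\Big(\Psi_{k-1}(t,\lambda)-e^{i(z^kt)\cdot u+i(z^k\lambda)\cdot y}\Big). \tag{6}$$

Let $R_{k,l}(\mu)$ be the left-hand side of (5) at $(t_l,\lambda_l)$, with $\Psi_k$ in place of $\Psi$. The estimate is

$$\mu_k\in\arg\min_{\mu\in\mathcal M}\ \sum_{l=1}^k2^{-l}|R_{k,l}(\mu)|^2. \tag{7}$$

This adapts the contrast of Gassiat et al. (2022) to time series.

**Remark 3.** The set $\mathcal M$ can be nonparametric. Take all spectra with a fixed positive lower bound and a fixed exponential bound on the covariances. Take all systems with $F_0(0)=0$, fixed constants in (3), and a fixed Lipschitz bound on the derivative of $F_0$. By the Arzelà–Ascoli theorem this set is compact for uniform convergence of spectra and pointwise convergence of systems, and $\Phi_\mu$ is continuous on it.

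## 3. Auxiliary results on Gaussian shifts and graphs

Let $\xi\sim\mathcal N(0,P)$ with $P\in\mathcal A_+$. We use the following standard facts (Bogachev, 1998). The law of $\xi$ has full support in $\mathcal H$, and $Ee^{c\|\xi\|^2}<\infty$ for some $c>0$. The variables $\mathcal E(t)\triangleq e^{t\cdot\xi-P[t]/2}$ depend continuously in $L^2$ on $t\in\ell^2$ and span a dense subspace. For $U(\xi)\in L^2$, the Cameron–Martin formula reads

$$EU(Pt+\xi)=E[U(\xi)\mathcal E(t)]. \tag{8}$$

**Lemma 1.** *Let $U(\xi)\in L^2$. If $EU(s+\xi)=0$ for all $s\in\ell^2$, then $U(\xi)=0$ a.s. If $EU(s+\xi)$ depends only on the restriction $s_I$ to a finite set $I$, then $U(\xi)$ is a.s. a function of $\xi_I$.*

**Proof.** The first assertion follows from (8). For the second, given $t$, let $\tilde t$ be the sequence supported on $I$ with $(P\tilde t)_I=(Pt)_I$. Then $E[\mathcal E(t)\mid\xi_I]=\mathcal E(\tilde t)$. Hence $E[U\mathcal E(t)]=E[U\mathcal E(\tilde t)]=E[E(U\mid\xi_I)\mathcal E(t)]$ for all $t$, so $U=E(U\mid\xi_I)$. □

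Given two pairs $(S,F)$ and $(S',F')$, put

$$P\triangleq S,\quad P'\triangleq S^2/S',\quad \Delta\triangleq P-P',\quad f\triangleq F,\quad f'\triangleq F'\circ(S'/S).$$

Let $\xi\sim\mathcal N(0,P)$ and $\xi'\sim\mathcal N(0,P')$. Primes never denote derivatives. Note that $\Delta\equiv0$ if and only if $S=S'$.

**Lemma 2.** *Assume H1 and H2 hold and both pairs fit the data. Then there is a set $\Lambda\subset c_{00}$ such that*

$$Ee^{i\lambda\cdot f(s+\xi)}=c(\lambda)\,Ee^{i\lambda\cdot f'(s+\xi')}\qquad\forall s\in\ell^2,\ \lambda\in\Lambda, \tag{9}$$

*with $c(\lambda)\neq0$. For each $\nu\in c_{00}$ there is $\tau_0>0$ such that $a\nu+bz^k\nu\in\Lambda$ for all $k$ and all $|a|,|b|<\tau_0$. If $\Delta\equiv0$, then $F_0(\xi)-F_0'(\xi)$ is a.s. constant.*

**Proof.** Write $\Phi,\Phi'$ for the two characteristic functionals, and let

$$\Lambda\triangleq\{\lambda:\Psi(0,\lambda)\Phi(0,\lambda)\Phi'(0,\lambda)\ne0\}.$$

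The assertion about $\Lambda$ follows from stationarity and $|e^{i(\alpha+\beta)}-1|\le|e^{i\alpha}-1|+|e^{i\beta}-1|$.

Fix $\lambda\in\Lambda$ and $t\in c_{00}$. For small real $r$ we have $\Psi(rt,0)\neq0$, so (5) gives

$$\frac{\Phi(rt,\lambda)}{\Phi(rt,0)}=c(\lambda)\frac{\Phi'(rt,\lambda)}{\Phi'(rt,0)},\qquad c(\lambda)\triangleq\frac{\Phi(0,\lambda)}{\Phi'(0,\lambda)}.$$

Both sides are entire in $r$. Taking $r=-i$ and using (8) gives (9) for $s=St$, because $(S/S')(S't+u')$ has the law of $St+\xi'$. These $s$ are dense in $\ell^2$, and both sides are continuous by (8).

If $\Delta\equiv0$, Lemma 1 gives $e^{ia(F_0(\xi)-F_0'(\xi))}=c(a\delta_0)$ a.s. for each small $a$. Hence the difference is a.s. constant. □

The next lemma turns a bound on a characteristic function into a pointwise bound on a gradient. It is a dimension-free variant of the microlocal form of Holmgren's theorem (Hörmander, 1990, Section 8.5). The use of a Gaussian window and the maximum principle follows the approach of Sjöstrand (1982). We write $\nabla\varphi$ for the sequence of partial derivatives.

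**Lemma 3.** *Let $\varphi:\mathcal H\to\mathbb R$ be Lipschitz and Fréchet differentiable, $\xi\sim\mathcal N(0,P)$ with $P\in\mathcal A_+$, $B\in\mathcal A$, and $q\in\mathbb R$. If*

$$|Ee^{i\tau\varphi(\xi)+it\cdot\xi}|\le e^{(B[t]-q\tau^2)/2}\qquad\forall\tau\in\mathbb R,\ t\in\ell^2, \tag{10}$$

*then $B[\nabla\varphi(x)]\ge q$ for every $x\in\mathcal H$.*

**Proof.** Suppose $B[\nu]<q$, where $\nu=\nabla\varphi(x^*)$. Choose $r,\delta>0$ such that $B[\nu+e]\le q-2\delta$ whenever $|e|\le r$. For $K,\tau>0$ and $\zeta\in\mathbb C$, put

$$\psi(x)\triangleq\varphi(x)-\varphi(x^*)-\nu\cdot(x-x^*),\qquad I(\zeta)\triangleq E\exp\Big(\tau\zeta\psi(\xi)-\frac{K\tau}2\|\xi-x^*\|^2\Big).$$

We establish three bounds on the entire function $I$.

First, on the strip $0\le\operatorname{Re}\zeta\le1$,

$$|I(\zeta)|\le e^{\tau a_K},\qquad a_K\triangleq\sup_x\Big(|\psi(x)|-\frac K2\|x-x^*\|^2\Big)\ge0.$$

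Given $\epsilon>0$, we have $|\psi(x)|\le\epsilon\|x-x^*\|$ near $x^*$. Also $|\psi(x)|\le L\|x-x^*\|$ everywhere, for some $L$. Thus $a_K\le\epsilon^2/(2K)$ for large $K$, that is, $Ka_K\to0$.

Second, let $\gamma_j\sim\mathcal N(0,(1+j^2)^{-1})$ be independent of each other and of $\xi$, and let $\gamma^{(n)}$ be the truncation to $|j|\le n$. Then $C\triangleq Ee^{|\gamma|^2/4}<\infty$. For $1\le\theta\le2$, dominated convergence gives

$$I(i\theta)=\lim_{n\to\infty}E\exp\big(i\tau\theta\psi(\xi)+i\sqrt{K\tau}\,\gamma^{(n)}\cdot(\xi-x^*)\big).$$

Condition on $\gamma$. If $|\gamma|\le r\sqrt{\tau/K}$, apply (10) with $\tau\theta$ in place of $\tau$ and with $t=-\tau\theta\nu+\sqrt{K\tau}\gamma^{(n)}$. Otherwise bound the conditional expectation by 1. This yields

$$|I(i\theta)|\le e^{-\delta\tau^2}+Ce^{-r^2\tau/(4K)}.$$

Third, for every $d>0$,

$$I(1/2)\ge\Pr(\|\xi-x^*\|<d)\,e^{-\tau(Ld+Kd^2)}.$$

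By full support, $\liminf_{\tau\to\infty}\tau^{-1}\log I(1/2)\ge0$.

Let $\kappa>0$ be the harmonic measure of the segment $[i,2i]$ at the point $1/2$ of the strip. The maximum principle for $\log|I|$ gives

$$\log I(1/2)\le\kappa\log\big(e^{-\delta\tau^2}+Ce^{-r^2\tau/(4K)}\big)+\tau a_K.$$

Dividing by $\tau$ and letting $\tau\to\infty$, we obtain $Ka_K\ge\kappa r^2/4$ for every $K$, a contradiction. □

The last lemma passes from tangents to chords. Its covering argument is the one used to show that complete spacelike surfaces are graphs; see, e.g., Mess (2007).

**Lemma 4.** *Let $A,B$ be invertible symmetric $n\times n$ matrices, and let $\varphi,\varphi':\mathbb R^n\to\mathbb R^n$ be $C^1$ with*

$$D\varphi\,A\,D\varphi^T\ \ge\ B\ \ge\ D\varphi'\,A\,D\varphi'^T$$

*everywhere. Then $A$ and $B$ have the same inertia. The quadratic form $y\cdot B^{-1}y-x\cdot A^{-1}x$ is nonnegative on differences $(x,y)$ of points of the graph of $\varphi$, and nonpositive on those of $\varphi'$.*

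**Proof.** By the first inequality, $A$ has at least as many positive eigenvalues as $B$. By the second, it has at least as many negative ones. So the inertias agree, and after linear changes of $x$ and $y$ we may take $A=B=\operatorname{diag}(I,-I)$.

Split the coordinates accordingly, and put $a=(x_-,y_+)$ and $b=(x_+,y_-)$, both in $\mathbb R^n$. The first inequality says that every normal vector $\nu=(-D\varphi^T\lambda,\lambda)$ of the graph of $\varphi$ satisfies $|\nu_a|\le|\nu_b|$. The normal space has dimension $n$, so it equals $\{\nu_a=-T^T\nu_b\}$ for a contraction $T$. The tangent space is then $\{db=T\,da\}$.

Consequently $a$ is a local diffeomorphism on the graph. The graph is closed and $|db|\le|da|$ on it, so it is complete in the metric $|da|$. A local isometry from a complete connected manifold to $\mathbb R^n$ is a covering, and hence a diffeomorphism. Thus $b$ is a 1-Lipschitz function of $a$ on the whole graph. This is the assertion for $\varphi$, since the form equals $|a|^2-|b|^2$. For $\varphi'$, replace $A,B$ by $-A,-B$. □

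## 4. Identifiability of block-oriented systems

Throughout this section H1 and H2 hold, the pairs $(S,F)$ and $(S',F')$ fit the data, $F$ is given by (2), and $F'$ is an arbitrary system.

Replace $\xi,\xi'$ by $C_1(z)^{-1}\xi,C_1(z)^{-1}\xi'$, and replace $f,f'$ by $C_2(z)\circ f\circ C_1(z)$ and $C_2(z)\circ f'\circ C_1(z)$. This divides $\Delta$ by $|C_1|^2$. Now $f_0(x)=h(x_I)$ with $I=\{-m,\dots,0\}$. By Lemma 2, (9) holds for $\lambda=a\delta_0+b\delta_k$, for all $k$ and all $|a|,|b|<\tau_0$.

Put $U_a\triangleq e^{iah}$. By (9) and Lemma 1, $e^{iaf_0'(\xi')}=U_a'(\xi_I')$ a.s. for a Borel function $U_a'$ of modulus one.

Suppose bounded functions $W,W'$ of finitely many coordinates satisfy $EW(s+\xi)=c\,EW'(s+\xi')$ for all $s$. Taking Fourier transforms gives the identity of distributions

$$e^{-\Delta[\theta]/2}\,\widehat W(\theta)=c\,\widehat{W'}(\theta). \tag{11}$$

In particular, $\widehat{U_a}$ and $\widehat{U_a'}$ have the same nonempty support $\Sigma_a\subset\mathbb R^I$. Define

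$$N\triangleq\operatorname{span}\{\theta-\tilde\theta:\ \theta,\tilde\theta\in\Sigma_a,\ |a|<\tau_0\}\subset c_{00}.$$

**Lemma 5.** *If $N=\{0\}$, then $h$ is affine almost everywhere. If $N\cap z^kN=\{0\}$, then $\Delta[p,z^kq]=0$ for all $p,q\in N$.*

**Proof.** A bounded function whose Fourier transform is supported in $N$ is invariant under translations by $N^\perp$. To see this, convolve it with a Schwartz function whose Fourier transform has compact support. The resulting transform is annihilated by a power of each linear form vanishing on $N$. So the convolution is a bounded polynomial, hence a constant, along each line with direction in $N^\perp$. An approximate identity gives the claim.

Fix $\theta_a\in\Sigma_a$, and let $\Pi$ be the orthogonal projection onto $N$. It follows that, almost everywhere,

$$U_a(x)=e^{i\theta_a\cdot x}V_a(\Pi x),\qquad U_a'(x)=e^{i\theta_a\cdot x}V_a'(\Pi x).$$

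If $N=\{0\}$, then for each $w$ and each small $a$, the function $e^{ia(h(x+w)-h(x))}$ is a.e. constant in $x$. Hence so is $h(x+w)-h(x)$. The distributional gradient of $h$ is therefore constant.

Now let $N\cap z^kN=\{0\}$. Put $W(x)=U_a(x_I)U_b(x_{I+k})$, and define $W'$ similarly. Up to a normalizing constant, $\widehat W$ is the image of $\widehat{V_a}\otimes\widehat{V_b}$ under the injective map

$$N\times N\ni(\alpha,\beta)\mapsto\theta+\vartheta,\qquad\theta=\theta_a+\alpha,\quad\vartheta=z^k(\theta_b+\beta).$$

The same holds with primes. Applying (11) to $U_a$, $U_b$ and $W$, we find a constant $\kappa$ such that

$$\big(e^{-\Delta[\theta,\vartheta]}-\kappa\big)\,\widehat{V_a}\otimes\widehat{V_b}=0.$$

The support of a tensor product is the product of the supports. Hence the real bilinear form $\Delta[\theta,\vartheta]$ is constant on $\Sigma_a\times z^k\Sigma_b$. Taking differences in both arguments proves the second assertion. □

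**Lemma 6.** *If $N\ne\{0\}$, then $\Delta$ does not change sign.*

**Proof.** Assume $\Delta\not\equiv0$. Identify $\delta_k$ with $z^k$, so that $N$ is a space of Laurent polynomials. Write $N=d\,N_1$, where $d$ is a greatest common divisor. Normalize it so that $N_1$ consists of polynomials, not all vanishing at 0. Let $r$ be their largest degree. Then $N\cap z^kN=\{0\}$ for $|k|>r$.

Put $\Delta_1=|d|^2\Delta$ on the unit circle. By Lemma 5, $\bar pq\Delta_1$ is a trigonometric polynomial of degree at most $r$ for all $p,q\in N_1$. Bézout's identity gives $\sum\alpha_jp_j=1$ with $p_j\in N_1$ and polynomials $\alpha_j$. Hence $\Delta_1=|\sum\alpha_jp_j|^2\Delta_1$ is a trigonometric polynomial, say of degree $e$.

A vector space is not the union of two proper subspaces, so some $p\in N_1$ has degree $r$ and $p(0)\ne0$. Then $|p|^2\Delta_1$ has degree $r+e$, which forces $e=0$. Thus $|d|^2\Delta$ is constant. □

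**Theorem 1.** *Assume H1 and H2 hold. Let $(S,F)$ and $(S',F')$ be any two pairs that fit the data, where $F\in\mathcal B$, its function $h$ is not a.e. affine, and $F'$ is an arbitrary system. Then $S'=S$, and $F_0'-F_0$ is a.s. constant under $\mathcal N(0,S)$.*

**Proof.** By Lemma 2 it suffices to show $\Delta\equiv0$. Suppose otherwise. By Lemmas 5 and 6, $N\neq\{0\}$ and $\Delta$ has one sign. Interchanging $U_a$ and $U_a'$ if necessary, assume $\Delta\ge0$. Then $\Delta$ is positive definite on $\mathbb R^I$. Let $\zeta$ be a centered Gaussian vector in $\mathbb R^I$ with this covariance. By (11),

$$G(s)\triangleq EU_a(s+\zeta)=c\,U_a'(s)\quad\text{a.e.},\qquad c\neq0.$$

The function $G$ is entire on $\mathbb C^I$ and satisfies $|G(s)|\le e^{C|\operatorname{Im}s|^2}$. On $\mathbb R^I$ it has bounded gradient and constant modulus $|c|$. Hence $G(s)\overline{G(\bar s)}=|c|^2$ on $\mathbb C^I$, and $G$ has no zeros.

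Thus $G=e^p$ with $p$ entire and $\operatorname{Re}p(s)\le C|s|^2$, so $p$ is a polynomial of degree at most two. Since $|\nabla G|=|c||\nabla p|$ is bounded on $\mathbb R^I$, the degree is at most one. Every $\Sigma_a$ is therefore a single point. This gives $N=\{0\}$, a contradiction. □

## 5. Identifiability of smooth systems and strong consistency

With internal feedback, outputs at distant times need not depend on separate sets of variables, so the argument of Section 4 is not available. In Lemmas 7 and 8, H1 and H2 hold and two models with $F,F'\in\mathcal S$ fit the data. Then $f,f'\in\mathcal S$. Their Jacobians are denoted by $J(x)$ and $J'(x)$. By adding a constant to $F'$, we arrange that $Ef_0(\xi)=Ef_0'(\xi')$.

**Lemma 7.** *There is $Q\in\mathcal A$ such that*

$$Ee^{i\lambda\cdot f(s+\xi)}=e^{-Q[\lambda]/2}\,Ee^{i\lambda\cdot f'(s+\xi')}\qquad\forall\lambda\in c_{00},\ s\in\mathcal H. \tag{12}$$

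*In particular,*

$$g(s)\triangleq Ef(s+\xi)=Ef'(s+\xi')\qquad\forall s\in\mathcal H. \tag{13}$$

**Proof.** With $\tilde\xi$ an independent copy of $\xi$, the Gaussian covariance identity gives

$$\operatorname{Cov}(f_0(\xi),f_k(\xi))=\int_0^1E\,P\big[\nabla f_0(\xi),\nabla f_k(r\xi+\sqrt{1-r^2}\,\tilde\xi)\big]\,dr.$$

By (3) this decays exponentially in $|k|$. Hence the spectrum of $f(\xi)$ minus that of $f'(\xi')$ is a function $Q\in\mathcal A$.

We now use Hadamard's theorem, as Gassiat et al. (2022) do for orders below two. Fix $\lambda$, put $Z(\tau,s)=Ee^{\tau\lambda\cdot f(s+\xi)}$, and define $Z'$ similarly. Since $\lambda\cdot f$ and $\lambda\cdot f'$ are Lipschitz on $\mathcal H$, both functions are entire in $\tau$ of order at most two. By (9) and analytic continuation,

$$Z(\tau,s)=c(\tau)Z'(\tau,s)\quad\forall s\in\ell^2,\qquad c(\tau)\triangleq Z(\tau,0)/Z'(\tau,0).$$

By Lemma 1, neither $Z(\tau,\cdot)$ nor $Z'(\tau,\cdot)$ vanishes identically for any $\tau\in\mathbb C$. Thus $c$ has no zeros and no poles. As a quotient of functions of order at most two, it has order at most two. So it is the exponential of a quadratic polynomial.

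Comparing means and variances gives $c(\tau)=e^{Q[\lambda]\tau^2/2}$. Take $\tau=i$, and extend to $s\in\mathcal H$ by continuity. Differentiation at $\lambda=0$ gives (13). □

**Lemma 8.** *As operators on $\ell^2$,*

$$J(x)\Delta J(x)^T\ \ge\ Q\ \ge\ J'(x)\Delta J'(x)^T\qquad\forall x\in\mathcal H. \tag{14}$$

**Proof.** Since (12) holds for every $s\in\mathcal H$, it remains true when independent Gaussian white noise of variance $R$ is added to $\xi$ and $\xi'$. Denote the resulting sequences by $\xi_R,\xi_R'$ and their spectra by $P_R,P_R'$.

Fix $\lambda\in c_{00}$ and $t\in\ell^2$, and put $t'=(P_R/P_R')t$. Apply (12) to $\tau\lambda$ at $s=rP_Rt$, with $\tau,r$ real. By (8),

$$Ee^{i\tau\lambda\cdot f(\xi_R)+rt\cdot\xi_R}=e^{-(\tau^2Q[\lambda]+r^2B_R[t])/2}\,Ee^{i\tau\lambda\cdot f'(\xi_R')+rt'\cdot\xi_R'},$$

where $B_R\triangleq P_R^2/P_R'-P_R=(P_R/P_R')\Delta$.

Continuation to $r=i$ gives (10) with $\varphi=\lambda\cdot f$, $B=B_R$ and $q=Q[\lambda]$. By Lemma 3, $B_R[J(x)^T\lambda]\ge Q[\lambda]$. As $R\to\infty$, $B_R\to\Delta$ uniformly, which proves the first inequality. The second follows from the symmetry

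$$(f,\xi,f',\xi',\Delta,Q)\mapsto(f',\xi',f,\xi,-\Delta,-Q). \tag{15}$$

This completes the proof. □

In the next two lemmas we assume only that

$$f,f'\in\mathcal S\ \text{ and }\ \Delta,Q\in\mathcal A\setminus\{0\}\ \text{ satisfy (13) and (14).} \tag{16}$$

The function $\Delta Q$ has finitely many zeros in a period. Hence there is $p_0$ such that $\Delta Q$ does not vanish at $2\pi l/n$, $0<l<n$, whenever $n$ has no prime factor below $p_0$. Call such $n$ *admissible*. Periodic sequences with admissible periods are dense in $\mathcal H$.

For given $n$, let $E_\theta\triangleq\{\lambda\in\mathbb C^{\mathbb Z}:\lambda_{k+n}=e^{in\theta}\lambda_k\}$, with the inner product $\langle\cdot,\cdot\rangle$ given by averaging over a period. The sequences $e_\omega=(e^{i\omega k})_k$, $\omega=\theta+2\pi l/n$, form an orthonormal basis that diagonalizes $\Delta$ and $Q$.

If $x$ is $n$-periodic, the operators in (14) act on $E_\theta$, and (14) holds there too. Indeed, apply (14) to $\lambda\in E_\theta$ truncated to $L$ periods, divide by $L$, and let $L\to\infty$. The boundary terms stay bounded because the kernels decay exponentially.

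Frequency zero lies on every grid and needs separate treatment. Write $\mathbf 1=e_0$.

**Lemma 9.** *Assume (16) holds and $\Delta(0)Q(0)=0$. Then $Q(0)=0$, and there is a constant $\alpha$ with $J(x)^T\mathbf 1=J'(x)^T\mathbf 1=\alpha\mathbf 1$ for all $x$. If $\Delta(0)\ne0$, then $\alpha=0$.*

**Proof.** Choose one of the functions $\Delta,-Q$ that vanishes at 0. It has constant sign for small $\theta>0$, and by (15) we may assume the sign is positive. Fix an admissible $n$ and an $n$-periodic $x$.

For small $\theta>0$, the operators $\Delta$ and $Q$ are invertible on $E_\theta$. They have the same inertia, as in Lemma 4. Hence the form

$$\Omega(\nu,\lambda)\triangleq\langle\nu,\Delta\nu\rangle-\langle\lambda,Q\lambda\rangle$$

has $n$ positive and $n$ negative eigenvalues. It is nonnegative on the $n$-dimensional space $\{(J(x)^T\lambda,\lambda):\lambda\in E_\theta\}$. This space therefore projects onto the whole positive eigenspace.

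In particular, it contains a vector $e^++e^-$ of the following kind. The vector $e^+$ is $(e_\theta,0)$ or $(0,e_\theta)$, according to the function chosen, and $e^-$ lies in the negative eigenspace. We have $|\Omega(e^-)|\le\Omega(e^+)\to0$ as $\theta\downarrow0$, while $e^++e^-$ has norm at least one.

Normalize and pass to a convergent subsequence. The limit is a unit vector $(J(x)^T\lambda,\lambda)\in E_0\times E_0$ with $\Delta J(x)^T\lambda=0$ and $Q\lambda=0$. Since $\lambda\neq0$ and $n$ is admissible, $Q(0)=0$ and $\lambda$ is a multiple of $\mathbf 1$. Likewise $J(x)^T\mathbf 1$ is a multiple of $\mathbf 1$, and it is zero if $\Delta(0)\ne0$.

By density, the continuous function $\beta(x)\triangleq\sum_kJ_{k0}(x)$ satisfies $\beta(zx)=\beta(x)$ on $\mathcal H$. For $x\in c_{00}$ we have $z^kx\to0$ in $\mathcal H$. Hence $\beta\equiv\beta(0)\triangleq\alpha$. Differentiating (13) gives $E\sum_kJ_{k0}'(s+\xi')=\alpha$ for all $s$. Lemma 1 and continuity give the assertion for $J'$. □

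**Lemma 10.** *If (16) holds, then $f$ is affine.*

**Proof.** *Step 1: removing a zero of $Q$.* Suppose $Q(0)=0\ne\Delta(0)$. By Lemma 9, $\sum_kJ_{kj}\equiv0$. For $x\in c_{00}$ put

$$\tilde f_0(x)\triangleq\sum_{k\le0}\big(f_k(x)-f_k(0)\big).$$

Its partial derivatives are $\sum_{k\le0}J_{kj}=-\sum_{k>0}J_{kj}$. They are continuous on $\mathcal H$ and uniformly $O(\rho^{|j|})$. Thus $\tilde f_0$ extends to a system $\tilde f\in\mathcal S$ with $f-f(0)=(1-z)\tilde f$. Define $\tilde f'$ in the same way.

The two sides of (13) for $\tilde f,\tilde f'$ have equal derivatives, so they agree after a constant is added to $\tilde f'$. Since $Q$ is even, $\tilde Q\triangleq Q/|1-e^{i\omega}|^2$ belongs to $\mathcal A$. The range of $(1-z)^T$ is dense in $\ell^2$, so (14) holds for $\tilde f,\tilde f',\Delta,\tilde Q$.

If $\tilde f$ is affine, so is $f$. Each repetition lowers the order of the zero of $Q$. In view of Lemma 9, we may therefore assume that either

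$$\text{(i) }\ \Delta(0)Q(0)\ne0\qquad\text{or}\qquad\text{(ii) }\ \Delta(0)=Q(0)=0.$$

*Step 2: periodic inputs.* For admissible $n$, let $V_n$ be the space of real $n$-periodic sequences in case (i), and of those with mean zero in case (ii). Then $\Delta$ and $Q$ are invertible on $V_n$. The maps $f-f(0)$, $f'-f'(0)$ and $g-g(0)$ send $V_n$ into itself; in case (ii) this follows from Lemma 9.

The restricted Jacobians satisfy (14), because in case (ii) projecting $J^T\lambda$ onto $V_n$ changes it only by an element of $\ker\Delta$. Define

$$[(x,y),(\tilde x,\tilde y)]\triangleq\langle y,Q^{-1}\tilde y\rangle-\langle x,\Delta^{-1}\tilde x\rangle.$$

By Lemma 4, $[a,a]\ge0$ for every chord $a$ of the graph of $f$ over $V_n$, and $[a',a']\le0$ for every chord $a'$ of the graph of $f'$.

*Step 3: comparing long chords.* By (3) and (13), both $f_k-g_k$ and $f_k'-g_k$ are bounded, uniformly in $k$ and in the input. Fix an admissible $p$ and $v,s,\tilde s\in V_p$. Along some sequence $R\to\infty$, the bounded vectors $f(Rv)/R$ converge to some $\ell\in V_p$. Then $f'(Rv)/R\to\ell$ as well.

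Let $n$ be an admissible multiple of $p$. Let $w$ be the projection onto $V_n$ of the periodic extension of $(\xi_1,\dots,\xi_n)$, and define $w'$ from $\xi'$ similarly. Then $E|w_j-\xi_j|$ is $O(n^{-1/2})$ for $1\le j\le n$ and $O(1)$ otherwise. By (3),

$$\sup_x\ \frac1n\sum_{k=1}^n|Ef_k(x+w)-g_k(x)|=O(n^{-1/2}), \tag{17}$$

and the same holds for $f',w'$. Consider the chords

$$a=\big(Rv-s,\ f(Rv+w)-f(s+w)\big),\qquad a'=\big(Rv-\tilde s,\ f'(Rv+w')-f'(\tilde s+w')\big).$$

By Step 2, $[a-a',a+a']\ge0$. For fixed $n$, the vector $a-a'$ stays bounded in $L^2$ as $R\to\infty$, while $(a+a')/(2R)\to(v,\ell)$ in $L^2$. Therefore

$$\liminf_{R\to\infty}\ [E(a-a'),(v,\ell)]\ge0.$$

By (17), $E(a-a')$ differs from $(\tilde s-s,\ g(\tilde s)-g(s))$ by a term of mean absolute value $O(n^{-1/2})$, uniformly in $R$. The bounded sequences $Q^{-1}\ell$ and $\Delta^{-1}v$ do not depend on $n$. Letting $n\to\infty$ gives

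$$\langle g(\tilde s)-g(s),Q^{-1}\ell\rangle\ \ge\ \langle\tilde s-s,\Delta^{-1}v\rangle.$$

Since $\ell$ does not depend on $s,\tilde s$, interchanging them shows that equality holds.

*Step 4: conclusion.* Let $v$ run through a basis of $V_p$. We obtain a linear map $T:V_p\to V_p$ with $T(g(s)-g(0))=s$ for all $s\in V_p$. It is onto and hence invertible. So $g$ is affine on $V_p$.

Every $x\in c_{00}$ is the limit in $\mathcal H$, as admissible $p\to\infty$, of the projections onto $V_p$ of $\sum_lz^{lp}x$. These depend linearly on $x$. By continuity, $g_0$ is affine on $\mathcal H$. Then $E(f_0-g_0)(s+\xi)=0$ for all $s$, and Lemma 1 and continuity give $f_0=g_0$. □

**Theorem 2.** *Assume H1–H3 hold. If a model $(S',F')$, with $S'\in\mathcal A_+$ and $F'\in\mathcal B\cup\mathcal S$, fits the data, then*

$$S'=S\qquad\text{and}\qquad F_0'(u^0)-F_0(u^0)\ \text{ is a.s. constant.} \tag{18}$$

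*In particular, (18) holds for every model that generates the law of $(u,y)$ with some noises satisfying H2.*

**Proof.** If $F\in\mathcal B$, then $h$ is not a.e. affine by H3, and Theorem 1 applies. If $F'\in\mathcal B$ and its static function is not a.e. affine, apply Theorem 1 with the two models interchanged. Any other $F'\in\mathcal B$ agrees, almost surely under $\mathcal N(0,S')$, with an affine member of $\mathcal S$.

It remains to treat $F,F'\in\mathcal S$, where $F$ satisfies the rank condition. Suppose $\Delta\not\equiv0$. If $Q\not\equiv0$, then Lemmas 7, 8 and 10 show that $F$ is affine, contrary to H3.

Suppose $Q\equiv0$. Since $J(x^*)$ is injective, $J(x^*)^T$ has dense range, and the first inequality in (14) gives $\Delta\ge0$. By analyticity, $\Delta>0$ almost everywhere. The second inequality then forces $J'\equiv0$. Hence $g$ is constant, and so is $F$ by Lemma 1. This again contradicts H3.

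Thus $\Delta\equiv0$, and Lemma 2 completes the proof. □

**Theorem 3.** *Assume H1–H4 hold. Then the estimate defined by (6)–(7) satisfies $\mu_k\to\mu^*$ a.s.*

**Proof.** The input is mixing and independent of the ergodic pair $(\eta,\varepsilon)$, so $(u,y)$ is ergodic. Hence, a.s., $\Psi_k\to\Psi$ at each of the countably many arguments used in (7).

Since $|\Phi_\mu|\le1$ and $|\Psi_k|\le1$, the criterion in (7) converges uniformly on $\mathcal M$ to a continuous nonnegative function. By continuity and shift invariance of (5), this limit vanishes exactly at the models that fit the data. By Theorem 2 its only zero is $\mu^*$. Every limit point of $\{\mu_k\}$ is such a zero, and $\mathcal M$ is compact. □

## 6. Example

We show that nonlinearity does not suffice outside $\mathcal B\cup\mathcal S$. Consider a self-triggered sampler with input $x$ and state $r_k\in\{0,1,2\}$:

$$r_{k+1}=\begin{cases}r_k-1,&r_k>0,\\ 1,&r_k=0,\ x_k>0,\\ 2,&r_k=0,\ x_k\le0,\end{cases}\qquad T_{k+1}(x)=x_kI_{[r_k=0]}. \tag{19}$$

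It reads the input when $r_k=0$. It reads again two or three steps later, according to the sign of the value read.

If $x_j\le0$, $x_{j+1}>0$, $x_{j+2}\le0$ and $x_{j+3}>0$, then $r_{j+5}=0$ whatever $r_j$ is. Hence (19) has a unique solution on $\mathbb Z$ whenever this pattern occurs infinitely often in the past. This holds a.s. for the inputs below. Setting $T=0$ on all other inputs defines a causal system.

Let $P'(\omega)=1+\frac45\cos\omega$, and put

$$S=1,\quad F=T,\qquad\qquad S'=1/P',\quad F'=T\circ P'. \tag{20}$$

The first input is white and the second is AR(1). The system $F'$ is causal because $T$ contains a delay. Neither system is affine, since each output is nonconstant and has an atom at zero. The systems also differ by more than a constant: $F'$ reports $x_k+\frac25(x_{k-1}+x_{k+1})$ when it reads, whereas $F$ reports $x_k$ or 0.

**Proposition 1.** *Let the first pair in (20) have input noise $\mathcal N(0,S')$ and the second have input noise $\mathcal N(0,S)$. Let both have the same output noise law, with H2 in force. Then they generate the same law of $(u,y)$.*

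**Proof.** Let $\xi\sim\mathcal N(0,1)$, $\xi'\sim\mathcal N(0,P')$ and $t\in c_{00}$. Run (19) on $[-n,n]$ from $r_{-n}=0$. For each possible set $K$ of reading times, the event that $K$ occurs and the outputs on this event are determined by $x_K$.

The set $K$ contains no two adjacent times. So $\xi_K$ and $\xi_K'$ both consist of independent standard Gaussian variables. Summing over $K$ shows that the inputs $t+\xi$ and $t+\xi'$ give the same output law. Letting $n\to\infty$, we find that $T(t+\xi)$ and $T(t+\xi')$ have the same law.

Equivalently, $F(St+u^0)$ and $F'(S't+u')$ have the same law, where $u'\sim\mathcal N(0,S')$. By (8) and analytic continuation,

$$\Phi(t,\lambda)e^{S[t]/2}=\Phi'(t,\lambda)e^{S'[t]/2}.$$

Hence $\Phi(t,\lambda)e^{-S'[t]/2}=\Phi'(t,\lambda)e^{-S[t]/2}$. Multiplied by $Ee^{i\lambda\cdot\varepsilon}$, these are the characteristic functionals of the two observation processes. □

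Here $\Delta=-\frac45\cos\omega$ changes sign. Crossing spectra can thus conceal a nonlinear system, and Sections 4 and 5 show that this cannot happen within $\mathcal B\cup\mathcal S$ under H3.

## 7. Conclusion

For a Gaussian input with unknown positive analytic spectrum and arbitrary independent stationary noises, the classical EIV ambiguity is confined to affine systems within two classes. These are the block-oriented systems (2) and, under a rank condition, the smooth fading-memory systems (3). Strongly consistent estimates exist on compact model sets when the noises are ergodic. In particular, for non-affine Wiener and Wiener–Hammerstein systems of the form (2), identifiability requires neither a known input variance, nor a white input, nor a noise model.

We have not obtained convergence rates, and (7) requires a global minimization. It remains open whether the rank condition can be removed within $\mathcal S$. Extensions to non-Gaussian inputs and to MIMO systems are also of interest.

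## References

Agüero, J. C., & Goodwin, G. C. (2008). Identifiability of errors in variables dynamic systems. *Automatica*, *44*, 371–382.

Anderson, B. D. O., & Deistler, M. (1984). Identifiability in dynamic errors-in-variables models. *Journal of Time Series Analysis*, *5*, 1–13.

Bogachev, V. I. (1998). *Gaussian measures*. Providence, RI: American Mathematical Society.

Boyd, S., & Chua, L. O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, *32*, 1150–1161.

Gassiat, É., Le Corff, S., & Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, *50*, 303–323. arXiv:2006.14226.

Hörmander, L. (1990). *The analysis of linear partial differential operators I* (2nd ed.). Berlin: Springer-Verlag.

Hunyadi, L., & Vajk, I. (2009). Estimating parameters of dynamic errors-in-variables systems with polynomial nonlinearities. In *Proceedings of the 8th WSEAS international conference on signal processing*, Istanbul (pp. 73–78).

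Jun, B.-E., & Bernstein, D. S. (2007). Extended least-correlation estimates for errors-in-variables non-linear models. *International Journal of Control*, *80*, 256–267.

Mess, G. (2007). Lorentz spacetimes of constant curvature. *Geometriae Dedicata*, *126*, 3–45.

Mu, B. Q., & Chen, H. F. (2013). Recursive identification of errors-in-variables Wiener systems. *Automatica*, *49*, 2744–2753.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, *18*, 375–389.

Schennach, S. M., & Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, *108*, 177–186.

Sjöstrand, J. (1982). Singularités analytiques microlocales. *Astérisque*, *95*, 1–166.

Söderström, T. (2007). Errors-in-variables methods in system identification. *Automatica*, *43*, 939–958.
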